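\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tE}{\widetilde{\mathbf{E}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{On maximum of Gaussian field with unique maximum point of variance in growing and infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} The probability that a centered Gaussian field with maximal variance one exceeds a level $u\geq1$ is shown to equal the normal tail times a Pickands type functional, with relative error at most $CD^{2}/u^{2}$. Here $C$ is absolute, $D$ is an effective dimension of the correlation and the variance, and the order of the error is exact. Under second order conditions on the correlation and the variance, this carries the theorem of Kobelkov and Piterbarg over to arbitrary compact metric parameter spaces and, for power type models, to dimensions growing with the level. For these models we find the growth exponents at which the classical evaluations of the functional break down.

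\section{Introduction.}

This paper extends the main theorem of S. G. Kobelkov and V. I. Piterbarg, \cite{KP}, to parameter sets whose dimension is infinite or grows together with the level. That theorem describes the tail of the maximum of a locally stationary Gaussian field on $\mathbb{R}^{d}$ whose variance is largest at one point. It continues \cite{pickands}, \cite{PP}, \cite{book}, \cite{DHL}, \cite{KHP}; for later developments see \cite{novikov} and the survey \cite{DHR}. These works apply the Double Sum Method with $d$ fixed, and they do not tell how high the level must be in a given dimension. Two classical results are free of the dimension, and both concern one fixed field. M. Talagrand, \cite{talagrand}, characterized the case when the tail of the maximum is equivalent to the normal tail. M. A. Lifshits, \cite{lifshits}, related its exact asymptotics to the Laplace transform of the maximum. The latter is the closest predecessor of Theorem \ref{tail} below, which gives a relation of this kind with an error bound uniform over all fields.

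Let $S$ be a separable metric space with a marked point $0$, and let $\bar{X}(t)$, $t\in S$, be an a.s. continuous Gaussian field with zero mean, unit variance and correlation $r(s,t)$. Let $\sigma:S\rightarrow(0,1]$, $\sigma(0)=1$, and $X=\sigma\bar{X}$. Our subject is
\[
P(S;u)=\mathbf{P}\Bigl(\sup_{t\in S}X(t)>u\Bigr).
\]
Unless the contrary is said, $S$, $\bar{X}$ and $\sigma$ may depend on $u$. We write $\varphi$ and $\Psi$ for the standard normal density and tail.

For a centered Gaussian field $W$ with variogram $\gamma(s,t)=\operatorname{var}(W(s)-W(t))$, a function $g\geq0$ and a set $T\subset S$, introduce the \emph{Pickands functional}
\[
\cH(\gamma,g;T)=\E\sup_{t\in T}\exp\Bigl(W(t)-\tfrac12\operatorname{var}W(t)-g(t)\Bigr).
\]
We omit $T$ when $T=S$. Expectations of suprema are understood as upper bounds over finite subsets, which changes nothing for continuous $W$. The functional depends on $W$ only through $\gamma$, \cite{KSH}, and increases with $\gamma$; both facts also follow from (\ref{interp}) below. To the field $X$ and the level $u$ we attach
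\[
\gamma_{X}(s,t)=2u^{2}(1-r(s,t)),\qquad g_{X}(t)=u^{2}(1/\sigma(t)-1).
\]
A number $D\geq1$ is called an \emph{effective dimension} of a pair $(\gamma,g)$ if the next two conditions are fulfilled.

\begin{condition}
\label{C1} For all $t\in S$ and $\rho\geq\sqrt{D}$,
\[
\E\sup\{W(s)-W(t):\ \gamma(s,t)\leq\rho^{2}\}\leq\rho\sqrt{D}.
\]
\end{condition}

\begin{condition}
\label{C2} $\cH(\gamma,g/2)\leq e^{D}\cH(\gamma,g)<\infty$.
\end{condition}

Both conditions persist when $D$ increases. Local Gaussian widths as in Condition \ref{C1} are a usual measure of complexity in statistics; their connection with $\cH(\gamma,0)$, which is the Wills functional, is studied in \cite{mourtada}. Theorem \ref{tail} says that for any $u\geq1$ and any effective dimension $D$ of $(\gamma_{X},g_{X})$,
\begin{equation}
\left|\frac{P(S;u)}{\Psi(u)\cH(\gamma_{X},g_{X})}-1\right|\leq C\frac{D^{2}}{u^{2}}. \label{basic}
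\end{equation}
We shall see that one can take $D=o(u)$ for every fixed field on a compact space, and $D=Cd$ for power type models in $\mathbb{R}^{d}$.

To obtain explicit formulas, $1-r$ and $1/\sigma-1$ must be replaced by their principal parts. When $D$ is unbounded, the size of the remainders matters. Let $K\geq1$, $\tau\in(0,1]$, let $2h(s,t)$ be a variogram, and let $f\geq0$ be a function on $S$.

\begin{condition}
\label{C3} For all $s,t\in S$, with $h=h(s,t)$ and $r=r(s,t)$,
\[
K^{-1}h\leq1-r\leq Kh,\qquad|1-r-h|\leq Kh\,(h+f(s)+f(t))^{\tau}.
\]
\end{condition}

\begin{condition}
\label{C4} $K^{-1}f\leq1/\sigma-1\leq Kf$ and $|1/\sigma-1-f|\leq Kf^{1+\tau}$ on $S$.
\end{condition}

In growing dimension we use the structured models of \cite{book}. The variance then has its only maximum at zero.

\begin{condition}
\label{C5} Write $t\in\mathbb{R}^{d}$ as $(t^{1},...,t^{n})$, $t^{j}\in\mathbb{R}^{d_{j}}$. For some $\alpha_{j}\in(0,2]$ and $\beta_{j},b_{j}>0$,
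\[
h(s,t)=\sum_{j=1}^{n}|t^{j}-s^{j}|^{\alpha_{j}},\quad f(t)=\sum_{j=1}^{n}b_{j}|t^{j}|^{\beta_{j}},\quad\{f\leq1/K\}\subset S\subset\mathbb{R}^{d}.
\]
The numbers $K,\tau,n,\alpha_{j},\beta_{j},b_{j}$ are fixed, while the $d_{j}$ may depend on $u$.
\end{condition}

A block is \emph{stationary like} if $\beta_{j}>\alpha_{j}$, of \emph{Talagrand} type if $\beta_{j}<\alpha_{j}$, and of \emph{transition} type if $\beta_{j}=\alpha_{j}$. The results are collected in Theorem \ref{main}. For an illustration, let $S$ be the unit ball, $r(s,t)=\exp(-|t-s|^{\alpha})$ with $\alpha<2$, and $\sigma(t)=1/(1+|t|^{2})$.

\begin{itemize}
\item If $d=o(u^{\min(1,2-\alpha)})$, the classical stationary like formula remains true.

\item If $\alpha>1$, $d=o(u)$ and $d/u^{2-\alpha}\rightarrow\infty$, that formula underestimates $P(S;u)$ by an unbounded factor, and the correct asymptotics is (\ref{product}).
\end{itemize}

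For fixed $d$ and under the assumptions of \cite{KP} on the correlation, no second order conditions are needed; see Proposition \ref{fixed}.

We use four standard facts, \cite{LT}. Dudley's bound is $\E\sup W\leq C\int\sqrt{\log N(\epsilon)}\,d\epsilon$, where $N(\epsilon)$ is the largest number of points with mutual distances above $\epsilon$ in the metric $\sqrt{\gamma}$. Sudakov's bound is $\epsilon\sqrt{\log N(\epsilon)}\leq C\E\sup W$. By the Sudakov--Fernique inequality, $\E\sup W$ increases with $\gamma$. By concentration, $\E e^{Z}\leq\exp(\E Z+L^{2}/2)$ for an $L$-Lipschitz function $Z$ of a standard normal vector. We also need the inequality
\begin{equation}
\cH(\gamma,0;T)\leq\exp\Bigl(\E\sup_{T}W\Bigr), \label{vitale}
\end{equation}
see \cite{vitale}. By the Sudakov--Fernique inequality, if $\gamma$ satisfies Condition \ref{C1} and $K^{-1}\gamma\leq\gamma^{\prime}\leq K\gamma$, then $\gamma^{\prime}$ satisfies it with $K^{2}D$.

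The proofs do not split the probability into a sum over boxes. They use a mixture of likelihood ratios, an idea taken from \cite{SY}, \cite{DY}, together with Slepian's interpolation and Stein's method.

\section{The Pickands functional}

It is enough to prove Theorems \ref{stab} and \ref{tail} for finite $S$. Indeed, Condition \ref{C1} passes to subsets, and Condition \ref{C2} holds with $D+1$ on all sufficiently large finite subsets.

So let $S$ be finite. Identify its points with Euclidean vectors in such a way that $W(t)=\langle x,t\rangle$, where $x$ is standard normal. Then $\gamma(s,t)=|s-t|^{2}$. Among coinciding vectors keep one with the least $g$. Put
\[
\xi_{t}=\langle x,t\rangle-|t|^{2}/2,\qquad\eta_{t}=\xi_{t}-g(t),\qquad\eta=\max_{t}\eta_{t},
\]
so that $\cH:=\cH(\gamma,g)=\E e^{\eta}$. The maximum point $t^{\ast}=t^{\ast}(x)=\nabla\eta$ is a.e. unique. Let $\tE$ be the expectation with respect to the density $\tilde{p}$ equal to $e^{\eta}/\cH$ times the standard normal density. We have
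\begin{equation}
\nabla\tilde{p}=-(x-t^{\ast})\tilde{p}. \label{score}
\end{equation}

Choose a net as follows. Let $t_{i}$ minimize $g$ outside $S_{1}\cup...\cup S_{i-1}$, and let $S_{i}$ consist of the remaining points within distance $\sqrt{D}$ from $t_{i}$. Then $\rho_{ij}:=|t_{i}-t_{j}|>\sqrt{D}$ for $i\neq j$. Write $\xi_{i},\eta_{i}$ for $\xi_{t_{i}},\eta_{t_{i}}$, and set
\[
w_{i}=e^{-g(t_{i})},\qquad p_{i}=\frac{e^{\eta_{i}}}{\sum_{j}e^{\eta_{j}}},\qquad m=\sum_{i}p_{i}t_{i}.
\]
Then $\nabla p_{i}=p_{i}(t_{i}-m)$ and $\dv m=\sum p_{i}|t_{i}-m|^{2}$. Let $J$ be a random index which, given $x$, equals $i$ with probability $p_{i}$.

We write $Y=\cO(a)$ if $(\tE|Y|^{l})^{1/l}\leq C_{l}a$ for all $l\geq1$, with constants independent of the field. Such bounds can be multiplied, and they survive averaging over $J$. Since $D\geq1$, a bound $\tE e^{c|Y|}\leq e^{CD}$ implies $Y=\cO(D)$.

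Finally, put
\[
R=\max_{s,t}\Bigl(\frac{\eta_{s}+\eta_{t}}{2}+\frac{\Phi(s,t)}{32}\Bigr)-\eta\geq0.
\]
Here $\Phi=\gamma$ if only Condition \ref{C1} is assumed, and $\Phi(s,t)=\gamma(s,t)+g(s)+g(t)$ if Condition \ref{C2} is assumed too. In the second case $g(t^{\ast})\leq16R$.

\begin{lemma}
\label{local} Under Condition \ref{C1},
\begin{equation}
\sum_{i}w_{i}\leq e^{CD}\cH, \label{lower}
\end{equation}
and each of $|t^{\ast}-t_{J}|^{2}$, $\xi_{t^{\ast}}-\xi_{J}$, $\eta-\eta_{J}$, $R$, $|\nabla R|^{2}$ is $\cO(D)$.
\end{lemma}

\textbf{Proof:} By Sudakov's bound, a ball of $S$ of radius $\rho\geq\sqrt{D}$ is covered by $e^{CD}$ balls of radius $\rho/2$. Hence a ball of radius $2^{l}\sqrt{D}$ contains at most $e^{C(l+1)D}$ net points, and
\begin{equation}
\sum_{j}e^{-\rho_{ij}^{2}/64}\leq e^{CD}\quad\text{for all }i. \label{count}
\end{equation}
Let $U_{j}=\max_{t\in S_{j}}|\xi_{t}-\xi_{j}|$. We claim that for $\theta\in[1/4,3/4]$,
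\begin{equation}
\E\exp\Bigl(\theta\xi_{j}+(1-\theta)\xi_{i}+2U_{i}+2U_{j}+\frac{(\rho_{ij}+2\sqrt{D})^{2}}{16}\Bigr)\leq e^{CD-\rho_{ij}^{2}/64}. \label{master}
\end{equation}
Shift $x$ by $\theta t_{j}+(1-\theta)t_{i}$. This replaces the first two terms of the exponent by $-\theta(1-\theta)\rho_{ij}^{2}/2\leq-3\rho_{ij}^{2}/32$. After the shift,
\[
U_{j}\leq Z_{j}+\rho_{ij}\sqrt{D}+D/2,\qquad Z_{j}:=\max_{t\in S_{j}}|\langle x,t-t_{j}\rangle|,
\]
and likewise for $U_{i}$. The function $Z_{j}$ is $\sqrt{D}$-Lipschitz and $\E Z_{j}\leq2D$, so $\E e^{4Z_{j}}\leq e^{16D}$. This gives (\ref{master}). By (\ref{count}), the sum over $i,j$ of the left hand sides of (\ref{master}), taken with weights $w_{i}+w_{j}$, is at most $e^{CD}\sum w_{i}$.

Since $\sum e^{\eta_{i}}\leq e^{\eta/2}\sum e^{\eta_{i}/2}$, the Schwarz inequality yields
\[
\Bigl(\sum w_{i}\Bigr)^{2}\leq\cH\sum_{i,j}\sqrt{w_{i}w_{j}}\,\E e^{(\xi_{i}+\xi_{j})/2}\leq e^{CD}\cH\sum w_{i},
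\]
which is (\ref{lower}).

On the event $\{t^{\ast}\in S_{j}\}$ we have $\eta\leq\eta_{j}+U_{j}$. Also $p_{i}\leq\min(1,e^{\eta_{i}-\eta_{j}})$, so
\[
e^{\eta}p_{i}\leq\exp\bigl(U_{j}+(\eta_{i}+\eta_{j})/2\bigr).
\]
Multiply this by the exponential of any one of
\[
|t^{\ast}-t_{i}|^{2}/16,\qquad\pm(\xi_{t^{\ast}}-\xi_{i})/4,\qquad(\eta-\eta_{i})/4.
\]
The result is at most $w_{i}+w_{j}$ times the integrand of (\ref{master}), with $\theta=1/2$, $1/2\pm1/4$, $3/4$, respectively. Summing over $i,j$ and using (\ref{lower}), we get the first three bounds.

Define $R^{\prime}\geq R$ in the same way as $R$, with $16$ in place of $32$. If $\Phi=\gamma$, bound the maximum by the sum over pairs $S_{i},S_{j}$ and apply (\ref{master}) with $\theta=1/2$. This gives $\E e^{\eta+R^{\prime}}\leq e^{CD}\cH$. For the second choice of $\Phi$, the same bound with $7g/8$ in place of $g$ gives $e^{CD}\cH(\gamma,7g/8)$, and Condition \ref{C2} applies. Thus $R^{\prime}=\cO(D)$.

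Let $(s,t)$ attain the maximum in $R$. Then $\Phi(s,t)\leq32R^{\prime}$, and $R\geq0$ implies $\eta-\eta_{s}\leq\Phi(s,t)/16\leq2R^{\prime}$. Testing the definition of $R$ on the pair $(s,t^{\ast})$, we get
\[
|s-t^{\ast}|^{2}\leq32R+16(\eta-\eta_{s})\leq64R^{\prime},
\]
and the same for $t$. Since $\nabla R=(s+t)/2-t^{\ast}$ a.e., the Lemma follows.

\medskip

The vector field $t^{\ast}$ is constant on finitely many convex polyhedra. The common face of the polyhedra with labels $s$ and $t$ is orthogonal to $t-s$. Hence
\[
\mu:=\tilde{p}\,\dv t^{\ast},
\]
with the divergence taken in the sense of distributions, is a positive measure. On such a face it equals $|t-s|\tilde{p}$ times the surface measure. In integrals with respect to $\mu$, the letters $s,t$ denote the two labels of the face.

\begin{lemma}
\label{faces} Under Condition \ref{C1}, for every $k\geq0$,
\[
\int\Bigl(1+\frac{\Phi(s,t)}{D}\Bigr)^{k}d\mu\leq C_{k}D,\qquad\int\Bigl|m-\frac{s+t}{2}\Bigr|^{2}d\mu\leq CD^{2}.
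\]
\end{lemma}

\textbf{Proof:} Put
\begin{align}
G&:=\langle x-t^{\ast},t^{\ast}-m\rangle+\dv m\nonumber\\
&=\sum_{i}p_{i}\Bigl(\xi_{t^{\ast}}-\xi_{i}-\tfrac12|t^{\ast}-t_{i}|^{2}+|t_{i}-m|^{2}\Bigr). \label{G}
\end{align}
By Lemma \ref{local}, $|t^{\ast}-m|$ and $|t_{J}-m|$ are $\cO(\sqrt{D})$, and $G=\cO(D)$. Let $Y(x)$ be locally Lipschitz and, together with its gradient, of polynomial growth. Write $\dv t^{\ast}=\dv(t^{\ast}-m)+\dv m$ and integrate by parts using (\ref{score}):
\[
\int Y\,d\mu=\tE\bigl[YG-\langle\nabla Y,t^{\ast}-m\rangle\bigr].
\]
Consequently $\int Y\,d\mu\leq CaD$ whenever $Y=\cO(a)$ and $|\nabla Y|=\cO(a\sqrt{D})$.

On a face we have $\eta_{s}=\eta_{t}=\eta$, so $\Phi(s,t)\leq32R$. The first assertion follows with $Y=(1+32R/D)^{k}$ and $a=1$. On a face we also have $|s-t_{i}|^{2}\leq32R+16(\eta-\eta_{i})$, and the same for $t$. By convexity,
\[
|m-(s+t)/2|^{2}\leq Y:=32R+16\sum_{i}p_{i}(\eta-\eta_{i}).
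\]
Here $Y=\cO(D)$, and
\[
\nabla Y=32\nabla R+16(t^{\ast}-m)+16\sum_{i}p_{i}(\eta-\eta_{i})(t_{i}-m)=\cO(D^{3/2}).
\]
The second assertion follows with $a=D$.

\begin{theorem}
\label{stab} Let the variograms $\gamma_{0},\gamma_{1}$ satisfy Condition \ref{C1}, let $\underline{\gamma}=\min(\gamma_{0},\gamma_{1})$, and let $\varepsilon,k\geq0$.

(a) If $|\gamma_{1}-\gamma_{0}|\leq\varepsilon\underline{\gamma}(1+\underline{\gamma}/D)^{k}$, then for every $g$,
\begin{equation}
e^{-C\varepsilon D}\cH(\gamma_{0},g)\leq\cH(\gamma_{1},g)\leq e^{C\varepsilon D}\cH(\gamma_{0},g), \label{stability}
\end{equation}
where $C$ depends only on $k$.

(b) Let $K^{-1}\gamma_{0}\leq\gamma_{1}\leq K\gamma_{0}$, let $(\gamma_{0},g)$ satisfy Condition \ref{C2}, and let
\[
|\gamma_{1}-\gamma_{0}|\leq\varepsilon\underline{\gamma}\bigl(1+(\underline{\gamma}+g(s)+g(t))/D\bigr)^{k}
\]
at every pair $(s,t)$. Then (\ref{stability}) holds with $C$ depending only on $k$ and $K$.
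\end{theorem}

\textbf{Proof:} Take independent $W_{0},W_{1}$ with these variograms. The field $\sqrt{1-\theta}\,W_{0}+\sqrt{\theta}\,W_{1}$, $0<\theta<1$, has variogram $\gamma_{\theta}=(1-\theta)\gamma_{0}+\theta\gamma_{1}$. If $\gamma_{\theta}\leq\rho^{2}$, then $\gamma_{0}\leq\rho^{2}/(1-\theta)$ and $\gamma_{1}\leq\rho^{2}/\theta$. Hence $\gamma_{\theta}$ satisfies Condition \ref{C1} with $4D$.

The representing vectors now depend on $\theta$; denote their derivatives by a dot. Then $2\langle\dot{t}-\dot{s},t-s\rangle=(\gamma_{1}-\gamma_{0})(s,t)$. By (\ref{score}),
\begin{equation}
\frac{d}{d\theta}\log\cH(\gamma_{\theta},g)=\tE\langle x-t^{\ast},\dot{t}^{\ast}\rangle=\int\tilde{p}\,\dv\dot{t}^{\ast}=\frac12\int\frac{\gamma_{1}-\gamma_{0}}{\gamma_{\theta}}(s,t)\,d\mu. \label{interp}
\end{equation}
Since $\underline{\gamma}\leq\gamma_{\theta}$, Lemma \ref{faces} gives (a). In case (b), part (a) with $k=0$ shows that every pair $(\gamma_{\theta},g)$ satisfies Condition \ref{C2} with $C_{K}D$. So Lemma \ref{faces} applies with the second choice of $\Phi$. The Theorem is proved.

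\section{Homogeneous Gaussian fields}

Here we consider variograms on $\mathbb{R}^{d}$ of the form $2v(t-s)$.

\begin{lemma}
\label{dimension} Let $v$ be continuous, positive outside zero, and such that
\[
v(\lambda^{2/\alpha_{1}}t_{1},...,\lambda^{2/\alpha_{d}}t_{d})=\lambda^{2}v(t),\qquad\lambda>0.
\]
Then all multiples of $2v(t-s)$ satisfy Condition \ref{C1} with $D=C\sum_{i}1/\alpha_{i}$.
\end{lemma}

\textbf{Proof:} The volume of a ball of radius $\rho$ in the metric $\sqrt{\gamma}$ is proportional to $\rho^{\Theta}$, where $\Theta=\sum2/\alpha_{i}$. So the ball contains at most $(1+2\rho/\epsilon)^{\Theta}$ points with mutual distances above $\epsilon$. It remains to apply Dudley's bound.

\medskip

Let $\chi(t)=W(t)-W(0)-v(t)$, with $W$ continuous, and for bounded $w\geq0$ put
\[
F[w]=\E\sup_{t\in\mathbb{R}^{d}}w(t)e^{\chi(t)}.
\]
The functional $F$ is monotone, sublinear and invariant under shifts of $w$. The Pickands constant
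\[
H(v)=\lim_{T\rightarrow\infty}T^{-d}F[1_{[0,T]^{d}}]
\]
exists by subadditivity. It increases with $v$, and $H(v(\lambda\,\cdot))=\lambda^{d}H(v)$. We have
\begin{equation}
F[w]\geq H(v)\int w. \label{Flower}
\end{equation}
Indeed, $T^{d}F[w]\geq F[w\ast1_{[0,T]^{d}}]$, and on $[a,T-a]^{d}$ the convolution is at least $\int_{[-a,a]^{d}}w$. Let $T\rightarrow\infty$ and then $a\rightarrow\infty$.

Write $H_{\alpha,d}=H(|t|^{\alpha})$; this constant is positive and finite, \cite{book}. Put
\[
\Lambda(c)=H(|t|^{\alpha}+c|t|^{2})/H_{\alpha,d},\qquad c\geq0.
\]

\begin{lemma}
\label{gauss} For $v(t)=|t|^{\alpha}$ and $c>0$,
\begin{equation}
F[e^{-c|t|^{2}}]=\Lambda(c)H_{\alpha,d}(\pi/c)^{d/2}. \label{Fgauss}
\end{equation}
Further, with $C$ depending only on $\alpha$,
\begin{align}
0\leq\log\Lambda(c^{\prime})-\log\Lambda(c)&\leq C(c^{\prime}-c)d^{2/\alpha},\qquad0\leq c\leq c^{\prime},\label{L1}\\
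\Lambda(c)&\leq(1+Ccd^{2/\alpha-1})^{d/2},\label{L2}\\
\log\Lambda(c)&\geq C^{-1}cd^{2/\alpha}\qquad\text{if }cd^{2/\alpha-1}\leq1.\label{L3}
\end{align}
\end{lemma}

\textbf{Proof:} The function $|t|^{\alpha}+c|t|^{2}$ corresponds to the field $\chi(t)+2c\langle y,t\rangle-c|t|^{2}$, where $y$ is independent of $\chi$ and has density $(c/\pi)^{d/2}e^{-c|y|^{2}}$. Its Pickands functional on $[0,T]^{d}$ is
\[
(c/\pi)^{d/2}\int F[1_{[0,T]^{d}}e^{-c|\cdot-y|^{2}}]\,dy.
\]
The integrand is at most $F[e^{-c|t|^{2}}]$, approaches this value deep inside the cube, and decays at a Gaussian rate with the distance from the cube. Division by $T^{d}$ gives (\ref{Fgauss}).

By Lemma \ref{dimension} and the first step of the proof of Theorem \ref{stab}, the variograms in (\ref{L1}) satisfy Condition \ref{C1} with $D=Cd$. Theorem \ref{stab}(a) with $k=2/\alpha-1$ and $\varepsilon=(c^{\prime}-c)D^{k}$ gives (\ref{L1}).

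For $\lambda\geq1$ we have $|t|^{\alpha}+c|t|^{2}\leq|\lambda t|^{\alpha}+c\lambda^{-2}|\lambda t|^{2}$. Hence
\[
\Lambda(c)\leq\lambda^{d}\Lambda(c/\lambda^{2})\leq(\lambda^{2}e^{z/\lambda^{2}})^{d/2},\qquad z=2Ccd^{2/\alpha-1}.
\]
Taking $\lambda^{2}=\max(1,z)$, we get (\ref{L2}).

If $\alpha=2$, then $\Lambda(c)=(1+c)^{d/2}$ and (\ref{L3}) is clear. If $\alpha<2$, write
\[
|t|^{\alpha}=c_{\alpha}\int_{0}^{\infty}(1-e^{-\lambda|t|^{2}})\lambda^{-1-\alpha/2}d\lambda=v_{0}(t)+v_{1}(t),
\]
where $v_{1}$ is the integral over $\lambda>\lambda_{0}$. Then $2v_{1}$ is the variogram of a homogeneous field $U$ with variance proportional to $\lambda_{0}^{-\alpha/2}$. Choose $\lambda_{0}$ so that this variance is $d/400$. Then $v_{0}\leq C\lambda_{0}^{1-\alpha/2}|t|^{2}\leq C_{1}d^{1-2/\alpha}|t|^{2}$ with some $C_{1}\geq1$. Thus $c|t|^{2}\geq\epsilon v_{0}$, where $\epsilon=cd^{2/\alpha-1}/C_{1}\leq1$. The function
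\[
\phi(a)=\log H(v_{0}+c|t|^{2}+a^{2}v_{1})+a^{2}d/800
\]
is convex. Indeed, up to constants it is a limit of functions $\log\E\sup\exp(\chi_{0}+aU)$, with $\chi_{0}$ not depending on $a$. Monotonicity and scaling of $H$ give
\begin{align*}
\phi(\sqrt{1+\epsilon})-\phi(1)&\geq\frac{d}{\alpha}\log(1+\epsilon)-\log\Lambda(c),\\
\phi(20)-\phi(1)&\leq\frac{2d}{\alpha}\log20+\frac{d}{2}\leq\frac{7d}{\alpha}.
\end{align*}
By convexity, the first difference is at most $\epsilon/38$ times $7d/\alpha$. Since $\log(1+\epsilon)\geq\epsilon/2$, we get $\log\Lambda(c)\geq\epsilon d/(4\alpha)$. The Lemma is proved.

\section{Non-homogeneous Gaussian fields}

The first result of this section takes the place of both the local lemma and the estimate of the double sum.

\begin{theorem}
\label{tail} There is an absolute constant $C$ such that (\ref{basic}) holds whenever $u\geq1$ and $(\gamma_{X},g_{X})$ satisfies Conditions \ref{C1} and \ref{C2}.
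\end{theorem}

\textbf{Proof:} Use the notation of Section 2 with $W=u\bar{X}$ and $g=g_{X}$. Now $|t|=u$ for all $t$. Put
\[
A=\eta-u^{2}/2=\langle x-t^{\ast},t^{\ast}\rangle-g(t^{\ast}),\qquad\ell(a)=e^{-a}1_{\{a>0\}}.
\]
The excursion event is $\{A>0\}$, so $P(S;u)=\cH e^{-u^{2}/2}\tE\ell(A)$. Let $Z$ be normal with mean zero and variance $u^{2}$. Then $\bar{\ell}:=\E\ell(Z)=e^{u^{2}/2}\Psi(u)$ lies between two positive multiples of $1/u$. Hence we have to prove that
\begin{equation}
|\tE\ell(A)-\bar{\ell}|\leq CD^{2}/u^{3}. \label{goal}
\end{equation}

\emph{An identity of Stein's type.} Put
\[
Q=u^{2}-\langle m,t^{\ast}\rangle=\tfrac12\sum_{i}p_{i}|t^{\ast}-t_{i}|^{2},\qquad B=G-g(t^{\ast}).
\]
By Lemma \ref{local}, both are $\cO(D)$. Let $\partial=\langle m,\nabla\rangle$. Then
\[
A=\langle x-t^{\ast},m\rangle-\dv m+B,\qquad\partial A=u^{2}-Q.
\]
Let $\psi$ be bounded and Lipschitz, and let $Y$ be one of $1,Q,B$. The integral of $\dv(Y\psi(A)\tilde{p}\,m)$ vanishes. By (\ref{score}) this means that
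\begin{equation}
\tE\bigl[Y(u^{2}\psi^{\prime}(A)-A\psi(A))\bigr]=\tE\bigl[YQ\psi^{\prime}(A)-YB\psi(A)\bigr]-\int\psi(A)\tilde{p}\,\partial Y. \label{stein}
\end{equation}
Here $\tilde{p}\,\partial Y$ is a signed measure, because $Y$ is smooth in each polyhedron and may jump across the faces.

\emph{The total variation of this measure is at most $CD^{2}$.} By (\ref{G}),
\[
B=\sum_{i}p_{i}(\eta-\xi_{i})+\dv m-Q,
\]
and $\eta-\xi_{J}=\xi_{t^{\ast}}-\xi_{J}-g(t^{\ast})=\cO(D)$. Since all points lie on a sphere, $\dv m=u^{2}-|m|^{2}$, and
\[
\langle t-m,m\rangle=\tfrac12(\dv m-|t-m|^{2}),\qquad t\in S.
\]
This is $\cO(D)$ for $t=t_{J}$ and for $t=t^{\ast}$. Inside the polyhedra,
\begin{gather*}
\partial p_{i}=p_{i}\langle t_{i}-m,m\rangle,\qquad\sum p_{i}\partial(\eta-\xi_{i})=\langle t^{\ast}-m,m\rangle,\\
\partial\dv m=\sum(\partial p_{i})|t_{i}-m|^{2},\qquad\partial Q=\tfrac12\sum(\partial p_{i})|t^{\ast}-t_{i}|^{2}.
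\end{gather*}
So the absolutely continuous parts of $\partial Q$ and $\partial B$ are $\cO(D^{2})$. The sum $B+Q$ is continuous, and the singular part of $\tilde{p}\,\partial Q$ is
\[
-\frac{\langle m,t-s\rangle^{2}}{|t-s|^{2}}\,\mu.
\]
As $\langle s+t,t-s\rangle=0$, the fraction is at most $|m-(s+t)/2|^{2}$. Now the claim follows from Lemma \ref{faces}. Consequently,
\begin{equation}
\bigl|\tE[Y(u^{2}\psi^{\prime}(A)-A\psi(A))]\bigr|\leq CD^{2}(\|\psi\|_{\infty}+\|\psi^{\prime}\|_{\infty}),\quad Y=Q,B. \label{stein2}
\end{equation}

\emph{Choice of $\psi$.} Let $M(y)=\Psi(y)/\varphi(y)$, so that $M(y)\leq\min(2,1/y)$ for $y>0$. The bounded continuous solution of $u^{2}\psi^{\prime}(a)-a\psi(a)=\ell(a)-\bar{\ell}$ is
\[
\psi(a)=\frac{\bar{\ell}\operatorname{sign}a}{u}M\Bigl(\frac{|a|}{u}\Bigr)-\frac{\ell(a)}{u}M\Bigl(u+\frac{a}{u}\Bigr),\qquad a\neq0.
\]
From this formula, whose first term is odd, and from the equation,
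\[
|\psi|+|\psi^{\prime}|\leq Cu^{-2},\qquad|a\psi(a)|\leq Cu^{-1},\qquad|\E\psi(Z)|\leq Cu^{-3}.
\]
By (\ref{stein}) with $Y=1$,
\[
\tE\ell(A)-\bar{\ell}=\tE[Q\psi^{\prime}(A)]-\tE[B\psi(A)].
\]
By (\ref{stein2}) with $Y=Q$, we have $u^{2}|\tE[Q\psi^{\prime}(A)]|\leq CD/u+CD^{2}/u^{2}$, which settles the first term.

For the second term, let $\psi_{1}$ be the bounded solution of
\[
u^{2}\psi_{1}^{\prime}(a)-a\psi_{1}(a)=\psi(a)-\E\psi(Z).
\]
For $u=1$, such a solution and its derivative are bounded by twice the uniform norm of the right hand side, \cite[Lemma 2.4]{CGS}. After rescaling this gives $|\psi_{1}|\leq Cu^{-3}$ and $|\psi_{1}^{\prime}|\leq Cu^{-4}$. Now (\ref{stein2}) with $Y=B$ and $\psi_{1}$ yields
\[
|\tE[B\psi(A)]|\leq|\E\psi(Z)|\,\tE|B|+CD^{2}u^{-3}\leq CD^{2}u^{-3}.
\]
This proves (\ref{goal}) and the Theorem.

\medskip

The second result supplies Condition \ref{C2} and the informative set for structured models.

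\begin{lemma}
\label{inform} Let $h,f$ be as in Condition \ref{C5}, $\gamma_{0}=2u^{2}h$, $g_{0}=u^{2}f$. For all $a\geq1$ and $\lambda,\epsilon>0$,
\begin{align*}
\cH(\gamma_{0},\lambda g_{0}/a;\mathbb{R}^{d})&\leq e^{C_{a}d}\,\cH(\gamma_{0},\lambda g_{0};\mathbb{R}^{d})<\infty,\\
\cH(\gamma_{0},\lambda g_{0};\{f>\epsilon\})&\leq e^{Cd-\lambda\epsilon u^{2}/2}\,\cH(\gamma_{0},\lambda g_{0};\mathbb{R}^{d}),
\end{align*}
with constants independent of $u$ and of the $d_{j}$.
\end{lemma}

\textbf{Proof:} Finiteness follows by summation over unit cubes. The substitution $t^{j}\rightarrow a^{1/\beta_{j}}t^{j}$ turns $g_{0}/a$ into $g_{0}$ and changes $\gamma_{0}$ by a bounded factor. So the first bound follows from Lemma \ref{dimension} and Theorem \ref{stab}(a) with $k=0$. The second follows from the first with $a=2$, because $g_{0}\geq g_{0}/2+\epsilon u^{2}/2$ on $\{f>\epsilon\}$.

\section{Gaussian fields with unique maximum point of variance.}

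We begin with one block, $h(s,t)=|t-s|^{\alpha}$ and $f(t)=b|t|^{\beta}$, and study
\[
I(u)=\cH(\gamma_{0},g_{0};\mathbb{R}^{d}),\qquad\gamma_{0}=2u^{2}h,\quad g_{0}=u^{2}f,
\]
as $u\rightarrow\infty$ with $d=d(u)$. In the first three subsections constants may depend on $\alpha,\beta,b$, but not on $d$ or $u$.

\subsection{Stationary like case.}

Let $\beta>\alpha$. By scaling, $I(u)=F[w]$ with $v=|t|^{\alpha}$ and $w(t)=\exp(-bu^{2-2\beta/\alpha}|t|^{\beta})$. The classical value of this quantity is
\[
I^{0}(u)=H_{\alpha,d}\int w=H_{\alpha,d}\frac{\pi^{d/2}\Gamma(1+d/\beta)}{b^{d/\beta}\Gamma(1+d/2)}u^{\nu d},\qquad\nu=\frac{2}{\alpha}-\frac{2}{\beta}.
\]

\begin{proposition}
\label{stat} Let $\beta>\alpha$ and $\k=2\nu/(1+\nu)$. Then $I\geq I^{0}$. If $d=o(u^{\kappa})$, then $I/I^{0}\rightarrow1$. If $d/u^{\kappa}\rightarrow\infty$ and $d=o(u^{2})$, then $I/I^{0}\rightarrow\infty$.
\end{proposition}

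\textbf{Proof:} The first claim is (\ref{Flower}). Define $c>0$ by writing
\[
w=\exp(-dy^{\beta/2}/\beta),\qquad y=2c|t|^{2}/d.
\]
Then $z:=cd^{2/\alpha}$ is a constant multiple of $d^{1+\nu}u^{-2\nu}=(d/u^{\kappa})^{1+\nu}$. For $a>0$, obtain $w_{a}$ from $w$ by replacing $y^{\beta/2}$ with its tangent at $y=a$. It is a multiple of $\exp(-ca^{\beta/2-1}|t|^{2})$, and
\[
\int w_{1}=e^{d/2-d/\beta}(\pi/c)^{d/2}.
\]
By Stirling's formula, $\int w/\int w_{1}$ lies between two positive constants. In particular, $(\int w)^{-2/d}\leq Cc$.

\emph{Let $z\rightarrow0$ and $\beta\leq2$.} Then $w=\int e^{-\lambda|t|^{2}}\Pi(d\lambda)$ for a probability measure $\Pi$ on $(0,\infty)$. By sublinearity, (\ref{Fgauss}) and (\ref{L2}),
\[
F[w]\leq H_{\alpha,d}\int(\pi/\lambda+Cd^{2/\alpha-1})^{d/2}\,\Pi(d\lambda).
\]
For $d\geq2$, Minkowski's inequality gives
\[
I/I^{0}\leq\Bigl(1+Cd^{2/\alpha-1}\Bigl(\int w\Bigr)^{-2/d}\Bigr)^{d/2}\leq e^{Cz}.
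\]
For $d=1$, subadditivity of the square root gives $I/I^{0}\leq1+C\sqrt{z}$.

\emph{Let $z\rightarrow0$ and $\beta>2$.} Now $w=\inf_{a}w_{a}$. Passing to subsequences, assume that $d$ is constant or tends to infinity. Given $\delta>0$, we claim that there are a fixed number $l$ and bounded $a_{1}=1,a_{2},...,a_{l}$ such that, eventually,
\[
\int\min_{i}w_{a_{i}}\leq(1+\delta)\int w,\qquad\int w_{a_{i}}\leq C_{\delta}\int w.
\]
For constant $d$ this follows from dominated convergence. For $d\rightarrow\infty$ take $a_{i}=1+\zeta_{i}/\sqrt{d}$. Under the density proportional to $w_{1}$, the variable $y$ is distributed as $\chi_{d}^{2}/d$. So $\zeta=\sqrt{d}(y-1)$ is asymptotically normal, with convergent exponential moments. Further, $\log(w/w_{1})\rightarrow-(\beta-2)\zeta^{2}/8$ locally uniformly, and the affine function $\log(w_{a_{i}}/w_{1})$ tends to the tangent of this parabola at $\zeta_{i}$. A sufficiently wide and fine grid of the $\zeta_{i}$ proves the claim.

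The excess $\mathcal{E}[w]=F[w]-H_{\alpha,d}\int w$ is nonnegative by (\ref{Flower}). The definition of $F$ gives $F[w\vee w^{\prime}]+F[w\wedge w^{\prime}]\leq F[w]+F[w^{\prime}]$ for any two functions, and for integrals this is an equality. Hence $\mathcal{E}[w\wedge w^{\prime}]\leq\mathcal{E}[w]+\mathcal{E}[w^{\prime}]$. By (\ref{Fgauss}) and (\ref{L1}),
\[
I\leq F[\min_{i}w_{a_{i}}]\leq(1+\delta)I^{0}+\sum_{i}\mathcal{E}[w_{a_{i}}]=(1+\delta+o(1))I^{0}.
\]

\emph{Let $z\rightarrow\infty$ and $d=o(u^{2})$.} Then $z=o(d)$. For $0<\delta\leq1/2$, bound the indicator of $\{\pm(y-1)>\delta\}$ by $\exp(d\delta(\pm(y-1)-\delta)/2)$. Apply (\ref{Fgauss}) and (\ref{L1}) with $c(1\mp\delta)$. Since $\mp\delta-\log(1\mp\delta)\leq4\delta^{2}/5$, we obtain
\[
F[w_{1}1_{\{|y-1|>\delta\}}]\leq2\exp(-d\delta^{2}/10+C\delta z)F[w_{1}].
\]
For $\delta=C^{\prime}(z/d+d^{-1/2})$ with $C^{\prime}$ large, this is at most $F[w_{1}]/2$. On $\{|y-1|\leq\delta\}$ we have $w\geq e^{-Cd\delta^{2}}w_{1}$. So, by (\ref{Fgauss}) and (\ref{L3}),
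\[
\log(I/I^{0})\geq C^{-1}z-C-Cz^{2}/d\rightarrow\infty.
\]
The Proposition is proved.

\subsection{Talagrand case.}

Let $a_{d}$ be the expected maximum over the unit ball of a centered field with variogram $2|t-s|^{\alpha}$. By the bounds of Dudley and Sudakov, $C^{-1}\sqrt{d}\leq a_{d}\leq C\sqrt{d}$. For $\rho>0$, inequality (\ref{vitale}) and Jensen's inequality give
\begin{equation}
\begin{split}
\cH(\gamma_{0},0;\{|t|\leq\rho\})&\leq\exp(a_{d}u\rho^{\alpha/2}),\\
\log I(u)&\geq a_{d}u\rho^{\alpha/2}-u^{2}\rho^{\alpha}-bu^{2}\rho^{\beta}.
\end{split}
\label{balls}
\end{equation}

\begin{proposition}
\label{tal} Let $\beta<\alpha$ and $\kappa=\min(2,2\alpha/\beta-2)$. Then $I\geq1$. If $d=o(u^{\kappa})$, then $I\rightarrow1$. If $d/u^{\kappa}\rightarrow\infty$, then $I\rightarrow\infty$.
\end{proposition}

\textbf{Proof:} The point zero gives $I\geq1$. Let $d=o(u^{\kappa})$. By Lemma \ref{inform} we may restrict the functional to the unit ball. There $|t|^{\beta}\geq|t|^{\beta^{\prime}}$ with $\beta^{\prime}=\max(\beta,\alpha/2)$, and $\kappa=2\alpha/\beta^{\prime}-2$. Fix $\epsilon>0$ and define $\rho$ by $a_{d}u\rho^{\alpha/2}=\epsilon$. Then $u^{2}\rho^{\beta^{\prime}}$ is of order $(u^{\kappa}/d)^{\beta^{\prime}/\alpha}\rightarrow\infty$. Splitting the ball into dyadic shells, we get from (\ref{balls})
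\[
(1+o(1))I\leq e^{\epsilon}+\sum_{l\geq0}\exp\bigl(\epsilon2^{(l+1)\alpha/2}-bu^{2}\rho^{\beta^{\prime}}2^{l\beta^{\prime}}\bigr)\rightarrow e^{\epsilon}.
\]
Hence $I\rightarrow1$. For the last claim use the lower bound in (\ref{balls}), with $\rho=u^{-2/\beta}$ if $\beta>\alpha/2$ and with $\rho=1$ otherwise.

\subsection{The transition case}

\begin{proposition}
\label{trans} Let $\beta=\alpha$. Then $I(u)$ equals the Piterbarg constant $P_{\alpha,d}^{b}=F[e^{-b|t|^{\alpha}}]$. There are $c,\epsilon>0$ such that for all $d$ and $u$,
\[
P_{\alpha,d}^{b}\geq e^{2cd},\qquad\cH(\gamma_{0},0;\{g_{0}\leq\epsilon d\})\leq e^{cd}.
\]
\end{proposition}

\textbf{Proof:} The first claim follows by scaling. By (\ref{balls}) with the best $\rho$, we have $\log I\geq a_{d}^{2}/(4+4b)$. Again by (\ref{balls}), the last functional is at most $\exp(a_{d}\sqrt{\epsilon d/b})$. Take $\epsilon$ small.

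\subsection{General case.}

We return to an arbitrary space $S$.

\begin{proposition}
\label{general} Let Conditions \ref{C3} and \ref{C4} hold, and put $\gamma_{0}=2u^{2}h$, $g_{0}=u^{2}f$. Suppose that $\gamma_{0}$ satisfies Condition \ref{C1}, that
\[
\cH(\gamma_{0},g_{0}/(2K))\leq e^{D}\cH(\gamma_{0},Kg_{0})<\infty,
\]
and that $\Delta:=D^{1+\tau}u^{-2\tau}\leq1$. Then, with a constant depending only on $K$,
\[
P(S;u)=(1+O(\Delta))\cH(\gamma_{0},g_{0})\Psi(u).
\]
\end{proposition}

\textbf{Proof:} As before, we may take $S$ finite. The variogram $\gamma_{X}$ satisfies Condition \ref{C1} with $K^{2}D$. By Theorem \ref{stab}(a) with $k=0$, replacing $\gamma_{0}$ by $\gamma_{X}$ changes any Pickands functional by a factor of at most $e^{CD}$. Since $g_{0}/K\leq g_{X}\leq Kg_{0}$, each of the pairs $(\gamma_{X},g_{X})$, $(\gamma_{0},g_{X})$, $(\gamma_{0},g_{0})$ has effective dimension $CD$.

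The assumption $\Delta\leq1$ implies $1\leq D\leq u^{2}$, so $D^{2}/u^{2}\leq\Delta$. Theorem \ref{tail} therefore gives the assertion with $\cH(\gamma_{X},g_{X})$. Theorem \ref{stab}(b), with $k=1$ and $\varepsilon=C(D/u^{2})^{\tau}$, allows us to replace $\gamma_{X}$ by $\gamma_{0}$.

Finally, let $(g,g^{\prime})$ be $(g_{0},g_{X})$ or $(g_{X},g_{0})$, and let $\tE$ refer to $(\gamma_{0},g)$. Evaluating the second functional at $t^{\ast}$ and using Jensen's inequality, we get
\[
\log\frac{\cH(\gamma_{0},g)}{\cH(\gamma_{0},g^{\prime})}\leq\tE|g^{\prime}-g|(t^{\ast})\leq Cu^{-2\tau}\tE g(t^{\ast})^{1+\tau}\leq C\Delta,
\]
because $g(t^{\ast})=\cO(D)$. The Proposition is proved.

\medskip

Next comes the setting of \cite{KP}. Products and quotients of vectors are taken coordinatewise.

\begin{proposition}
\label{fixed} Let $X$ and a compact set $S\subset\mathbb{R}^{d}$ be fixed, and let $\sigma$ be continuous and equal to one only at zero. Let $r_{0}$ be the correlation function of a homogeneous field, and suppose that
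\[
\lim_{s,t\rightarrow0,\ s\neq t}\frac{1-r(s,t)}{1-r_{0}(t-s)}=1,\qquad\lim_{u\rightarrow\infty}u^{2}(1-r_{0}(q(u)t))=v(t).
\]
Here the second limit is locally uniform, $v$ is continuous and positive outside zero, and each $q_{i}$ varies regularly with index $-2/\alpha_{i}<0$. Then, with $\chi$ corresponding to $v$,
\begin{equation}
P(S;u)\sim\Psi(u)\,\E\sup_{t\in S}\exp\bigl(\chi(t/q(u))-u^{2}(1/\sigma(t)-1)\bigr). \label{fixedd}
\end{equation}
\end{proposition}

\textbf{Proof:} Put $\gamma_{0}(s,t)=2v((t-s)/q(u))$. By regular variation, $v$ is as in Lemma \ref{dimension}, so it is of the same order as $\max|t_{i}|^{\alpha_{i}}$. Covering $S$ by unit balls of the metric $\sqrt{\gamma_{0}}$, we get $\cH(\gamma_{0},0)\leq u^{C}$. Hence only the set
\[
B_{u}=\{g_{X}\leq\log^{2}u\},
\]
which shrinks to zero, matters on the right of (\ref{fixedd}). By concentration, on the left we may take $S$ inside a small ball.

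Choose continuous strictly decreasing $\tilde{q}_{i}\sim q_{i}$, and for $s\neq t$ define $U$ by $|(t-s)/\tilde{q}(U)|=1$. Then $1-r(s,t)$ is of order $U^{-2}$. Comparing volumes of the ellipsoids $\{|t/\tilde{q}(U)|\leq1\}$, we see that every ball of the metric $\sqrt{1-r}$ is covered by a bounded number of balls of half the radius. By Dudley's bound, $\gamma_{X}$ satisfies Condition \ref{C1} with bounded $D$, and $\cH(\gamma_{X},0)\leq u^{C}$. So Theorem \ref{tail} applies with $D=C\log u$. It remains to compare $\cH(\gamma_{X},g_{X};T)$ and $\cH(\gamma_{0},g_{X};T)$ uniformly over finite $T\subset B_{u}$. Note that $\gamma_{X}-\gamma_{0}\rightarrow0$ uniformly over the pairs from $B_{u}$ with $\gamma_{0}\leq L$, for each $L$.

Fix a small $\delta$. Construct a net $T_{\delta}\subset T$ as in Section 2, with radius $\delta$ in the metric $\sqrt{\gamma_{0}}$. Let $t^{\prime}$ be the net point assigned to $t$, so that $g_{X}(t^{\prime})\leq g_{X}(t)$. For either variogram, take the sets $S_{i}$ and the weights $w_{i}$ of Section 2, with bounded $D$. The loss in passing from $T$ to $T_{\delta}$ is at most
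\[
\sum_{i}w_{i}\,\E\max_{t\in S_{i}}|e^{\xi_{t}}-e^{\xi_{t^{\prime}}}|\leq C\delta\sqrt{\log(1/\delta)}\sum_{i}w_{i}.
\]
Here we shifted $x$ by $t_{i}$ and used the Schwarz inequality, Dudley's bound and concentration. By (\ref{lower}), the relative loss tends to zero with $\delta$.

On $T_{\delta}$ we have $\gamma_{X}/\gamma_{0}\rightarrow1$ uniformly over distinct pairs with $\gamma_{0}\leq L$. For the other pairs and large $L$ we have $U\leq u$. Potter's bounds, \cite[Theorem 1.5.6]{BGT}, place $(\tilde{q}_{i}(U)/q_{i}(u))^{\alpha_{i}}$ between $C^{-1}(u/U)^{4/3}$ and $C(u/U)^{3}$. Hence $\max(\gamma_{0},\gamma_{X})\leq C\underline{\gamma}^{3/2}$ for these pairs. As $L$ is arbitrary, Theorem \ref{stab}(a) applies on $T_{\delta}$ with $k=1$, bounded $D$ and $\varepsilon\rightarrow0$. Letting $\delta\rightarrow0$ completes the proof.

\begin{remark}
The assumptions are Conditions 2--4 of \cite{KP}, where regular variation of $q$ is derived from them. We read local stationarity for the correlation, as in \cite{KHP}, since in the covariance form the passage $s\rightarrow t$ forces $\sigma=1$ near zero. Conditions 5 and 6 of \cite{KP}, on the variance, are not used. Without them the answer is the expectation (\ref{fixedd}) rather than a list of cases.
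\end{remark}

\subsection{Main result}

Under Condition \ref{C5}, let $I_{j}$ and $I_{j}^{0}$ be the above quantities for the $j$th block. The critical exponents are
\[
\kappa_{j}=\frac{4(\beta_{j}-\alpha_{j})}{\alpha_{j}\beta_{j}+2(\beta_{j}-\alpha_{j})}\ \text{ if }\beta_{j}>\alpha_{j},\qquad\kappa_{j}=\min\Bigl(2,\frac{2\alpha_{j}}{\beta_{j}}-2\Bigr)\ \text{ if }\beta_{j}<\alpha_{j}.
\]

\begin{theorem}
\label{main} The following relations hold as $u\rightarrow\infty$.

\begin{itemize}
\item If Conditions \ref{C3}--\ref{C5} hold and $d=o(u^{2\tau/(1+\tau)})$, which for $\tau=1$ means $d=o(u)$, then
\begin{equation}
P(S;u)=\bigl(1+O(d^{1+\tau}u^{-2\tau})\bigr)\Psi(u)\prod_{j=1}^{n}I_{j}(u). \label{product}
\end{equation}

\item Under the same assumptions, if $d_{j}=o(u^{\kappa_{j}})$ for all $j$ with $\beta_{j}\neq\alpha_{j}$, then
\begin{equation}
P(S;u)\sim\Psi(u)\prod_{j:\,\beta_{j}>\alpha_{j}}I_{j}^{0}(u)\prod_{j:\,\beta_{j}=\alpha_{j}}P_{\alpha_{j},d_{j}}^{b_{j}}. \label{classical}
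\end{equation}
If instead $d_{j}/u^{\kappa_{j}}\rightarrow\infty$ for some such $j$, the ratio of the left hand side to the right hand side tends to infinity.

\item If $S$ is any compact metric space, $S,X,h,f$ do not depend on $u$, and Conditions \ref{C3} and \ref{C4} hold with $\tau=1$, then
\[
P(S;u)\sim\Psi(u)\,\cH(2u^{2}h,u^{2}f).
\]

\item If $d$ is fixed and the assumptions of Proposition \ref{fixed} hold, then $P(S;u)$ satisfies (\ref{fixedd}).
\end{itemize}
\end{theorem}

\textbf{Proof:} In the first assertion $d=o(u)$. By Lemmas \ref{dimension} and \ref{inform}, Proposition \ref{general} applies with $D=Cd$, and $S$ can be replaced by $\mathbb{R}^{d}$ with an exponentially small relative error. On $\mathbb{R}^{d}$ the field $W$ is a sum of independent fields of the variables $t^{j}$, so the functional factorizes. This gives (\ref{product}). The second assertion follows from Propositions \ref{stat}--\ref{trans}, and the fourth is Proposition \ref{fixed}.

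For the third assertion, put
\[
\omega(\delta)=\E\sup\{\bar{X}(s)-\bar{X}(t):\ 2(1-r(s,t))\leq\delta^{2}\}.
\]
By continuity and compactness, $\omega$ is bounded and $\omega(0+)=0$. Fix $\epsilon>0$. For $\gamma_{X}$, Condition \ref{C1} with $D=\epsilon u$ follows from
\[
u\,\omega(\rho/u)\leq\rho\sqrt{\epsilon u},\qquad\rho\geq\sqrt{\epsilon u}.
\]
This is true if $\omega(\rho/u)\leq\epsilon$. Otherwise $\rho/u$ is bounded away from zero, and it is true for large $u$. So $\gamma_{X}$ and $\gamma_{0}=2u^{2}h$ satisfy Condition \ref{C1} with $D=o(u)$.

Next cover $S$ by a finite number $N_{\delta}$ of balls of radius $\delta$ in the metric $\sqrt{2(1-r)}$. By (\ref{vitale}), for any $a\geq0$,
\[
1\leq\cH(\gamma_{0},au^{2}f)\leq\cH(K\gamma_{X},0)\leq N_{\delta}\exp(\sqrt{K}u\,\omega(\delta)).
\]
Thus Proposition \ref{general} applies with $D=o(u)$, and $\Delta=D^{2}/u^{2}\rightarrow0$. The Theorem is proved.

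\medskip

For fixed $d$, relation (\ref{classical}) is the classical formula, see \cite{book}. When stationary like and transition blocks occur together, the constants $P_{\alpha_{j},d_{j}}^{b_{j}}>1$ stay in it. These factors are absent from the second assertion of Theorem 2 in the arXiv version of \cite{KP}.

\section{Examples and discussion.}

\subsection{Example 1. The error in (\ref{basic}) has exact order.}

Let $S$ be the unit sphere in $\mathbb{R}^{d+1}$ and $X(t)=\langle x,t\rangle$ with standard normal $x$. Then $g_{X}=0$, and one can take $D=Cd$. The maximum has density proportional to $y^{d}e^{-y^{2}/2}$, $y>0$. So, with a standard normal variable $N$,
\[
\frac{P(S;u)}{\Psi(u)\cH(\gamma_{X},0)}=\frac{\E[(N/u)^{d}\,|\,N>u]}{\E(1+N/u)_{+}^{d}}\rightarrow e^{-c^{2}/2}\qquad\text{if }d/u\rightarrow c>0.
\]
Since $c$ may be arbitrarily small, $D^{2}/u^{2}$ in (\ref{basic}) cannot be replaced by $o(D^{2}/u^{2})$.

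\subsection{Example 2. The range of dimensions in (\ref{product}).}

Let $S$ be the unit ball in $\mathbb{R}^{d}$, $f(t)=|t|^{\alpha}$, and
\[
r(s,t)=e^{-|t-s|^{\alpha}},\qquad1/\sigma-1=f+\min(Lf^{1+\tau},f).
\]
For each $L$, Conditions \ref{C3}--\ref{C5} hold with $K$ independent of $d$. Take $d=\lfloor u^{2\tau/(1+\tau)}\rfloor\leq u$. Since $g_{0}\leq g_{X}\leq2g_{0}$, the proof of Proposition \ref{general} gives an effective dimension $Cd$ with $C$ independent of $L$. Also $\gamma_{X}\leq\gamma_{0}$. By Theorem \ref{tail},
\[
P(S;u)\leq C\Psi(u)\cH(\gamma_{0},g_{X}).
\]
Split $S$ into $\{g_{0}\leq\epsilon d\}$ and its complement, with $\epsilon$ from Proposition \ref{trans}. The first part contributes $o(I(u))$. On the second part $g_{X}-g_{0}\geq L\epsilon^{1+\tau}-o(1)$. Hence
\[
\limsup_{u\rightarrow\infty}\frac{P(S;u)}{\Psi(u)I(u)}\leq C\exp(-L\epsilon^{1+\tau}),
\]
which is less than one for large $L$. So, for every $\tau$, the equivalence contained in (\ref{product}) does not extend to $d=O(u^{2\tau/(1+\tau)})$ under Conditions \ref{C3}--\ref{C5}.

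\subsection{Example 3. A field of infinitely many variables.}

Fix $p>3$, and let
\[
f(t)=\sum_{i\geq1}i^{p}t_{i}^{2},\quad S=\{t\in\ell^{1}:f(t)\leq1\},\quad r(s,t)=e^{-\|t-s\|_{1}},\quad\sigma=\frac{1}{1+f}.
\]
The set $S$ is compact in $\ell^{1}$. Conditions \ref{C3} and \ref{C4} hold with $\tau=1$ and $h=\|t-s\|_{1}$. The variogram $2h$ belongs to $\sqrt{2}\sum B_{i}(t_{i})$, where the $B_{i}$ are independent two-sided Brownian motions. For any $\lambda>0$,
\[
\E\sup_{S}\sum_{i>l}B_{i}(t_{i})\leq\lambda+\sum_{i>l}\E\sup_{y}(B_{i}(y)-\lambda i^{p}y^{2})=\lambda+C\sum_{i>l}(\lambda i^{p})^{-1/3}.
\]
So the series converges uniformly. The increments of $\bar{X}$ have smaller variances, hence it has a continuous version too, \cite{LT}.

Put $k(c)=\E\sup_{y}\exp(\sqrt{2}B_{1}(y)-|y|-cy^{2})$. By Brownian scaling, $\log k(c)=O(c^{-1/3})$ as $c\rightarrow\infty$. Since $H_{1,1}=1$, relation (\ref{Fgauss}) gives $k(c)=\sqrt{\pi/c}\,\Lambda(c)$. Over all finitely supported sequences the Pickands functional equals
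\[
\prod_{i\geq1}k((i/N)^{p}),\qquad N=u^{2/p}.
\]
The sequences outside $S$ contribute at most $e^{-u^{2}/2}\prod k((i/N)^{p}/2)=e^{-u^{2}/2+O(N)}$.

The function $\phi(y)=\log k(y^{p})-\frac{p}{4}\log(1+y^{-2})$ is Lipschitz on bounded intervals by (\ref{L1}), and $\phi(0)=\frac12\log\pi$. On $[1,\infty)$ it is a difference of two monotone integrable functions. So $\phi$ and $\phi^{\prime}$ are integrable, and Euler's summation formula with the Riemann--Lebesgue lemma gives
\[
\sum_{i\geq1}\phi(i/N)=N\int_{0}^{\infty}\phi-\phi(0)/2+o(1).
\]
Also $\prod(1+N^{2}/i^{2})=\sinh(\pi N)/(\pi N)$. The third assertion of Theorem \ref{main} now yields
\[
P(S;u)\sim\frac{\exp(au^{2/p})}{\pi^{1/4}(2\pi)^{p/4}\sqrt{u}}\,\Psi(u),\qquad a=\int_{0}^{\infty}\log k(y^{p})\,dy\in(0,\infty).
\]
The factor at $\Psi(u)$ grows faster than any power of $u$, which is impossible in the setting of \cite{KP}.

\subsection{On the critical dimensions.}

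There are two separate thresholds. The first, $d=o(u)$ for $\tau=1$, concerns the reduction of the probability to the Pickands functional of the local model. It resembles the condition $d^{2}=o(\lambda)$ for Laplace integrals with large parameter $\lambda=u^{2}$, see \cite{katsevich}. The second, $d_{j}=o(u^{\kappa_{j}})$, concerns the evaluation of this functional, and $\kappa_{j}$ is arbitrarily small when $\beta_{j}$ is close to $\alpha_{j}$.

Example 2 shows that the first threshold is exact for the whole class of fields; particular fields may admit a wider range. We have not found the limits of $I_{j}/I_{j}^{0}$, or of $I_{j}$ in the Talagrand case, when $d_{j}/u^{\kappa_{j}}$ tends to a positive constant.

% Typographical note: in the statement of Proposition 1, "\k" should read "\kappa".

\end{document}
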